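# Sparsification with Near-Minimum Delay for High-Dimensional Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how much uplink communication, and hence delay, is needed to train a convex model to accuracy $\delta$. We consider $M$ devices whose convex losses on $\mathbb R^n$ have Hölder subgradients with constant $L$ and exponent $\nu\in[0,1]$. The gradient noise has variance at most $\sigma^2$, and a minimizer lies within distance $R$. Let $J=(LR^{1+\nu}/\delta)^{1/(1+\nu)}$. We propose SmoothSparse, in which each device computes one stochastic gradient per iteration and sends a few coordinates in a shared random frame. It reaches accuracy $\delta$ in $T=O(J^2+\sigma^2R^2/(M\delta^2))$ iterations with $O(nJ+T)$ coordinates per device in total. For Lipschitz losses and $n\ge T$, this keeps the iteration count of uncompressed training and lowers the traffic of compressed SGD from order $n/\delta^2$ to order $n/\delta$. We then prove that, for $M\ge2$, large $J$, and $n\ge CJ^{15}$, every protocol must send $\Omega(nJ)$ bits, even if the devices know their losses exactly and have unlimited computing power. For fixed $M\ge2$ and per-bit delays within a fixed ratio, this determines the minimum delay in high dimension up to a logarithmic factor.

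**CCS Concepts:** • Computing methodologies → Machine learning; • Theory of computation → Communication complexity.

**Keywords:** Distributed Learning, Sparsification, Delay, Lower Bounds

## 1 Introduction

In distributed stochastic gradient descent (DSGD), every device uploads a vector as long as the model in every iteration. Sparsification shortens the upload to $k$ of the $n$ coordinates, and error feedback stores the remainder for later [20, 22]. Shorter messages may require more iterations, so the quantity to minimize is the total delay until a target accuracy is reached.

Moradi Kalarde et al. [16] posed this minimization for heterogeneous, time-varying channels. Their algorithm, AdaSparse, keeps the $O(1/\sqrt T)$ rate of DSGD on smooth losses and has sub-linear regret in delay against a per-iteration choice of thresholds. Their benchmark is itself a sparsification rule. The analysis therefore does not say how small the delay can be, or whether sparsification is needed to attain it.

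Two obstacles remain even for convex losses. Without smoothness, the best known rate for error feedback is $O(\sqrt{n/(kT)})$, and matching lower bounds hold for restricted classes of algorithms [10, 11, 25]. At this rate the extra iterations cancel the entire saving. In the other direction, the known lower bounds on communication rounds restrict how devices compute, and they do not show that each round must carry order $n$ bits.

We address both obstacles for convex losses with Hölder subgradients. With $J=(LR^{1+\nu}/\delta)^{1/(1+\nu)}$, our contributions are as follows:

- We propose *SmoothSparse*, an error-feedback method whose sparsification level may follow the channel (Theorem 1). For Lipschitz losses and $k$ coordinates per iteration, its error is
$$O\Big(\frac{LR}{\sqrt T}+\frac{\sigma R}{\sqrt{MT}}+\frac{LRn}{kT}\Big).$$
Thus a fraction $1/\sqrt T$ of the coordinates preserves the optimal uncompressed rate. No similarity between the local losses is assumed.
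- We prove that $\Omega(nJ)$ bits are necessary for every randomized interactive protocol when $M\ge2$, $J\ge C$, and $n\ge CJ^{15}$ (Theorem 2). This gives $\Omega(nLR/\delta)$ for Lipschitz losses and $\Omega(n\sqrt{LR^2/\delta})$ for smooth losses. To our knowledge, neither bound was known for unrestricted protocols, as studied by Tsitsiklis and Luo [23].
- We conclude that SmoothSparse has minimum delay up to a logarithmic factor in high dimension, for fixed $M\ge2$ and per-bit delays within a fixed ratio (Corollary 3). For Lipschitz losses, every method that computes gradients at the broadcast model and uploads whole vectors needs $\Omega(nJ^2)$ coordinates. Sparsification therefore gives a polynomial saving in the worst case.

As in [16], only the uplink is charged. Unlike [16], we require convexity, and we sparsify in a random frame rather than in the standard basis.

## 2 Related Work

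### 2.1 Fixed and Adaptive Sparsification

Fixed sparsification with error feedback is analyzed in [11, 20, 22], and channel-adaptive compression in [9, 16]. For smooth convex losses, accelerated compressed methods already use $\tilde O(nJ)$ coordinates [7]. For Lipschitz losses, the guarantees of [10, 11, 25] give $O(nJ^2)$ coordinates in the worst case, the same as without compression.

The matching lower bound in [10] concerns zero-respecting algorithms with a worst-case compressor. The bounds in [1, 14] concern encoders that see only the current stochastic gradient. SmoothSparse belongs to neither class, since it perturbs the model and keeps a memory.

### 2.2 Other Communication-Efficient Methods

For Lipschitz losses, the methods of [13, 21] use $O(J)$ dense rounds by letting each device take many steps at private points. The stochastic guarantee in [13] does not have the $1/M$ reduction in samples per device. SmoothSparse takes no local steps and has this reduction.

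Our algorithm uses randomized smoothing [4] and optimistic iterate averaging [3]. Shared random projections, whose cost depends on the trace of the Hessian, appear in [26] for smooth losses. Compression noise is used for smoothing in [8]. Our new step is a drift argument in which the decay of the stored error pays for the sparsification noise.

### 2.3 Communication Lower Bounds

Tsitsiklis and Luo [23] proved a lower bound of order $n\log(1/\delta)$ bits, and [12] extended it to many devices. Related bit bounds for regression and linear programming appear in [5, 24]. Arjevani and Shamir [2] showed that $\Omega(J)$ rounds are needed for $\nu\in\{0,1\}$, under a span restriction on local computation. We remove this restriction and obtain the additional factor $n$ in bits.

Our proof follows the conditional means of the inputs along the protocol, and inserts extra messages to keep their conditional variances small. Girish et al. [6] used this technique to bound Fourier growth, and it is related to correlation rounding [19]. We combine it with a resolvent potential.

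## 3 Preliminaries

### 3.1 Distributed Learning System Model

The devices minimize $f(\mathbf w)=\frac1M\sum_{m=1}^M f_m(\mathbf w)$ over $\mathbb R^n$, where $n\ge2$. We make the following assumptions.

**A1. Convexity:** Each $f_m$ is convex, and $f$ attains its minimum $f^\star$ at some $\mathbf w^\star$ with $\|\mathbf w^\star\|\le R$.

**A2. Hölder subgradients:** For some $\nu\in[0,1]$, all $\mathbf g\in\partial f_m(\mathbf w)$ and $\mathbf g'\in\partial f_m(\mathbf w')$ satisfy $\|\mathbf g-\mathbf g'\|\le L\|\mathbf w-\mathbf w'\|^\nu$.

**A3. Bounded noise:** Given the past and the query point, the stochastic gradients are independent across devices. Each is an unbiased estimate of a local subgradient, with variance at most $\sigma^2$.

**A4. Initial gradients:** The local subgradients at the origin have norm at most $G$, where $G\ge LR^\nu$.

The case $\nu=1$ is $L$-smoothness. The case $\nu=0$, with $0^0=1$, includes all $(L/2)$-Lipschitz losses. Assumption A4 is used only to count the bits per coordinate. For a target accuracy $\delta\le LR^{1+\nu}$, we define
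$$J\triangleq(LR^{1+\nu}/\delta)^{1/(1+\nu)}.\tag{1}$$
The letters $c$ and $C$ denote positive universal constants. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms.

### 3.2 Communication Model

Following [16], device $m$ needs time $d_{m,t}$ to send one coordinate in iteration $t$, and the delays of the devices add. The values $d_{m,t}$ are independent of the losses and are revealed when the iteration starts. All parties share randomness. We distinguish two classes of protocols.

- In a *broadcast protocol*, the server announces one model per iteration, and each device accesses its loss only through one stochastic gradient at that model. DSGD, AdaSparse, and SmoothSparse are of this type.
- In a *general protocol*, each device knows its loss and may compute anything. The devices send bits that everyone sees. The previous bits and the shared randomness determine the next speaker and, at the end, the output.

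A broadcast protocol with self-delimiting messages is a general protocol. Announcing silence explicitly adds at most $MT$ bits.

## 4 Framework for Distributed Learning with Smoothed Sparsification

SmoothSparse has a learning rate $\gamma$ and a smoothing radius $r$. Define
$$\rho\triangleq Lr^\nu,\qquad L_r\triangleq\rho/r,\qquad\lambda\triangleq\rho/\sqrt n.$$
The server starts from $\mathbf x_0=\mathbf h_0=\mathbf 0$, and the devices from $\mathbf e_{m,0}=\mathbf g_{m,0}=\mathbf 0$. Iteration $t=1,\dots,T$ has the following steps.

(1) **Frame selection:** After observing the channel, the server chooses $k_t\in\{1,\dots,n\}$ and sets $p_t=k_t/n$. The shared randomness then gives a uniformly random matrix $\Theta_t\in\mathbb R^{n\times k_t}$ with orthonormal columns.

(2) **Error feedback:** Each device forms $\mathbf u_{m,t}=\mathbf e_{m,t-1}+t\,\mathbf g_{m,t-1}$.

(3) **Sparsification:** Each device adds a shared uniform dither to each of the $k_t$ entries of $\Theta_t^\top\mathbf u_{m,t}$, rounds to $\lambda\mathbb Z$, and transmits the result. Subtracting the dither gives
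$$\mathbf s_{m,t}=\Theta_t(\Theta_t^\top\mathbf u_{m,t}+\boldsymbol\varepsilon_{m,t}).\tag{2}$$
Given the past and $\Theta_t$, the entries of the vectors $\boldsymbol\varepsilon_{m,t}$ are independent and uniform on $[-\lambda/2,\lambda/2]$. For $t=1$, nothing is sent and $\mathbf s_{m,1}=\mathbf 0$.

(4) **Model update:** With $\mathbf s_t=\frac1M\sum_m\mathbf s_{m,t}$, the server sets $\mathbf h_t=\mathbf h_{t-1}+\mathbf s_t$ and
$$\mathbf y_t=-\gamma\Big(\mathbf h_{t-1}+\Big(\frac2{p_t}-1\Big)\mathbf s_t\Big),\qquad \mathbf x_t=\frac{t-1}{t+1}\mathbf x_{t-1}+\frac2{t+1}\mathbf y_t.\tag{3}$$

(5) **Perturbed broadcast:** The server announces $\mathbf w_t=\mathbf x_t+r\mathbf b_t$, with $\mathbf b_t$ uniform in the unit ball. Each device computes a stochastic gradient $\mathbf g_{m,t}$ at $\mathbf w_t$.

(6) **Error update:** Each device sets $\mathbf e_{m,t}=\mathbf e_{m,t-1}-\mathbf s_{m,t}+t\,\mathbf g_{m,t}$.

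The output is $\mathbf x_T$. Dropping the index $m$ denotes the average over devices. Since the frame is shared, the averages obey the same linear relations as the variables of a single device.

## 5 Sparsification Design

Let $\mathcal F_{t-1}$ be the history through iteration $t-1$. We say that the levels $\{k_t\}$ have *effective density* $p\in(0,1]$ if
$$\mathbb E[p_t\mid\mathcal F_{t-1}]\ge p^2\,\mathbb E[1/p_t\mid\mathcal F_{t-1}],\quad\forall t.\tag{4}$$
A constant level $k$ has effective density $k/n$. We first bound the error in terms of $p$ and then choose the levels.

### 5.1 Effect of Sparsification Noise

Let $F(\mathbf x)\triangleq\mathbb Ef(\mathbf x+r\mathbf b)$, with $\mathbf b$ uniform in the unit ball. This function is convex and continuously differentiable, and it satisfies A2. By Jensen's inequality, A2, and A3,
$$f\le F\le f+\rho r,\qquad\mathbb E\|\mathbf g_t-\nabla F(\mathbf x_t)\|^2\le\rho^2+\sigma^2/M.\tag{5}$$
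Moreover, $\mathbf g_t$ has mean $\nabla F(\mathbf x_t)$ given everything that precedes step (5).

The curvature of $F$ may be of order $\sqrt nL_r$ in some directions. The next lemma shows that nearly isotropic noise is affected only by a curvature of order $L_r$.

**Lemma 1.** *Let $\boldsymbol\zeta$ have mean zero and a law invariant under all orthogonal maps that fix a unit vector $\mathbf a$. If $\mathbb E\|\boldsymbol\zeta\|^2\le v$ and $\mathbb E\langle\mathbf a,\boldsymbol\zeta\rangle^2\le2v/n$, then for every $\mathbf x$,*
$$\mathbb E\langle\nabla F(\mathbf x+\boldsymbol\zeta),\boldsymbol\zeta\rangle\le3L_rv.$$

*Proof.* Mollifying $f$ preserves A2, so by dominated convergence we may assume that $f$ is smooth. Let $\boldsymbol\omega$ be uniform on the unit sphere. The divergence theorem and $\mathbb E\boldsymbol\omega=\mathbf 0$ give
$$\nabla^2F(\mathbf x)=\frac nr\,\mathbb E\big[(\nabla f(\mathbf x+r\boldsymbol\omega)-\nabla f(\mathbf x))\boldsymbol\omega^\top\big].$$
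The variables $\sqrt n\,\omega_i$ are orthonormal, so Bessel's inequality yields $\|\nabla^2F\|_F\le\sqrt nL_r$ everywhere.

Split $\boldsymbol\zeta=\boldsymbol\zeta_\parallel+\boldsymbol\zeta_\perp$ along $\mathbf a$ and $\mathbf a^\perp$. Since $\mathbb E\boldsymbol\zeta_\parallel=\mathbf 0$,
$$\mathbb E\langle\nabla F(\mathbf x+\boldsymbol\zeta),\boldsymbol\zeta_\parallel\rangle\le\sqrt nL_r\,\mathbb E\big[\|\boldsymbol\zeta\|\|\boldsymbol\zeta_\parallel\|\big]\le\sqrt2L_rv.$$
Given $\boldsymbol\zeta_\parallel$ and $\|\boldsymbol\zeta_\perp\|=s$, the vector $\boldsymbol\zeta_\perp$ is uniform on a sphere in $\mathbf a^\perp$. By the divergence theorem in $\mathbf a^\perp$, the conditional mean of $\langle\nabla F(\mathbf x+\boldsymbol\zeta),\boldsymbol\zeta_\perp\rangle$ equals $s^2/(n-1)$ times an average of the trace of $\nabla^2F$ on $\mathbf a^\perp$. This trace is at most $\sqrt{n(n-1)}L_r$, so the conditional mean is at most $\sqrt2L_rs^2$. Adding the two parts proves the claim. □

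### 5.2 Upper Bound on One-Slot Drift

Let $A_t\triangleq t(t+1)/2$ and $\mathbf v_t\triangleq-\gamma(\mathbf h_t+\mathbf e_t)$, so that $\mathbf v_t=\mathbf v_{t-1}-\gamma t\mathbf g_t$. Define
$$\Phi_t\triangleq A_t\big(F(\mathbf x_t)-F(\mathbf w^\star)\big)+\frac1{2\gamma}\|\mathbf v_t-\mathbf w^\star\|^2+\frac\gamma2\|\mathbf e_t\|^2,$$
$$D_t\triangleq F(\mathbf x_{t-1})-F(\mathbf x_t)-\langle\nabla F(\mathbf x_t),\mathbf x_{t-1}-\mathbf x_t\rangle\ge0.$$

**Lemma 2.** *If A1–A3 and (4) hold and $\gamma\le p^2/(96L_r)$, then*
$$\mathbb E[\Phi_t-\Phi_{t-1}]\le\gamma t^2\,\mathbb E\|\mathbf g_t-\mathbf g_{t-1}\|^2+\gamma\rho^2-A_{t-1}\mathbb ED_t.\tag{6}$$

*Proof.* Put $\mathbf e'_t=\mathbf e_{t-1}-\mathbf s_t$ and $\boldsymbol\zeta_t=\mathbf u_t-\mathbf s_t/p_t$. Substitution in (3) gives
$$\mathbf y_t=\mathbf v_{t-1}-\gamma\mathbf e'_t-2\gamma t\mathbf g_{t-1}+2\gamma\boldsymbol\zeta_t.\tag{7}$$
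By convexity and $A_t\mathbf x_t=A_{t-1}\mathbf x_{t-1}+t\mathbf y_t$, the first term of $\Phi$ increases by at most
$$t\langle\nabla F(\mathbf x_t),\mathbf y_t-\mathbf w^\star\rangle-A_{t-1}D_t.$$
In expectation, $\nabla F(\mathbf x_t)$ may be replaced by $\mathbf g_t$ in this inner product. We expand the two squares in $\Phi_t$, using $\mathbf e_t=\mathbf e_t'+t\mathbf g_t$. By (7), the inner products of $\mathbf g_t$ with $\mathbf v_{t-1}-\mathbf w^\star$ and $\mathbf e'_t$ cancel, which leaves
$$\begin{aligned}\mathbb E[\Phi_t-\Phi_{t-1}]\le{}&\mathbb E\Big[2\gamma t\langle\mathbf g_t,\boldsymbol\zeta_t\rangle+\frac\gamma2\big(\|\mathbf e_t'\|^2-\|\mathbf e_{t-1}\|^2\big)\Big]\\&+\gamma t^2\,\mathbb E\big[\|\mathbf g_t\|^2-2\langle\mathbf g_t,\mathbf g_{t-1}\rangle\big]-A_{t-1}\mathbb ED_t.\end{aligned}\tag{8}$$
The first expectation vanishes for $t=1$. For $t\ge2$, we bound it by conditioning first on $\mathcal F_{t-1}$ and $k_t$.

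Let $P=\Theta_t\Theta_t^\top$, and let $\mathbf a$ be a unit vector along $\mathbf u_t$ (arbitrary if $\mathbf u_t=\mathbf 0$). Then $\mathbb EP=p_tI$, and the Beta variable $\|P\mathbf a\|^2$ has variance $2p_t(1-p_t)/(n+2)$. The vector $\Theta_t\boldsymbol\varepsilon_t$ is isotropic, has mean zero given $\Theta_t$, and has second moment at most $p_t\rho^2$. Hence $\boldsymbol\zeta_t$ satisfies the hypotheses of Lemma 1 with $v=(\|\mathbf u_t\|^2+\rho^2)/p_t$.

By (3), $\mathbf x_t$ equals a conditionally fixed vector plus $c_t\boldsymbol\zeta_t$, where $c_t=2\gamma(2-p_t)/(t+1)\le4\gamma/t$. Write $\mathbb E_{t-1}$ for the expectation given $\mathcal F_{t-1}$, and let $\bar p=\mathbb E_{t-1}p_t$. We have
$$\begin{aligned}2\gamma t\,\mathbb E_{t-1}\langle\mathbf g_t,\boldsymbol\zeta_t\rangle&\overset{(a)}\le24\gamma^2L_r\,\mathbb E_{t-1}[1/p_t]\,(\|\mathbf u_t\|^2+\rho^2)\\&\overset{(b)}\le\frac{\gamma\bar p}2\big(\|\mathbf e_{t-1}\|^2+t^2\|\mathbf g_{t-1}\|^2+\rho^2\big),\end{aligned}\tag{9}$$
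where (a) applies Lemma 1 to $c_t\boldsymbol\zeta_t$, and (b) uses (4), the bound on $\gamma$, and the definition of $\mathbf u_t$.

Next, $\mathbf e'_t=(I-P)\mathbf e_{t-1}-tP\mathbf g_{t-1}-\Theta_t\boldsymbol\varepsilon_t$, and the cross terms in its squared norm have mean zero. Thus,
$$\frac\gamma2\big(\mathbb E_{t-1}\|\mathbf e'_t\|^2-\|\mathbf e_{t-1}\|^2\big)\le\frac{\gamma\bar p}2\big(-\|\mathbf e_{t-1}\|^2+t^2\|\mathbf g_{t-1}\|^2+\rho^2\big).\tag{10}$$
The stored error cancels between (9) and (10). Their sum is at most $\gamma(t^2\|\mathbf g_{t-1}\|^2+\rho^2)$, and inserting this in (8) gives (6). □

### 5.3 Convergence Analysis

**Theorem 1.** *Assume A1–A3, and let the levels have effective density $p$. With*
$$r=R\max\Big\{\frac1{\sqrt T},\frac1{pT}\Big\},\qquad\gamma=\min\Big\{\frac{R^2}{96\rho rT^2},\frac{R\sqrt M}{\sigma T^{3/2}}\Big\},$$
*SmoothSparse satisfies*
$$\mathbb Ef(\mathbf x_T)-f^\star\le98\,LR^{1+\nu}\max\Big\{\frac1{\sqrt T},\frac1{pT}\Big\}^{1+\nu}+\frac{7\sigma R}{\sqrt{MT}}.\tag{11}$$

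*Proof.* Lemma 2 applies because $\gamma L_r\le R^2/(96r^2T^2)\le p^2/96$. Let $\kappa=\|\nabla F(\mathbf x_t)-\nabla F(\mathbf x_{t-1})\|$. We first show that
$$\kappa^2\le4\rho^2+4L_rD_t.\tag{12}$$
The function $F$ minus its tangent at $\mathbf x_t$ is nonnegative. At $\mathbf x_{t-1}$ it has value $D_t$ and gradient norm $\kappa$. A descent step of length $\ell$ therefore gives $0\le D_t-\ell\kappa+L\ell^{1+\nu}$. If $\kappa\ge2\rho$, take $\ell=\kappa/(2L_r)\ge r$. Then $L\ell^{1+\nu}\le L_r\ell^2$, so $D_t\ge\kappa^2/(4L_r)$. This proves (12).

For $t\ge2$, (5) and (12) give
$$\mathbb E\|\mathbf g_t-\mathbf g_{t-1}\|^2\le18\rho^2+6\sigma^2/M+12L_r\mathbb ED_t.$$
Since $12\gamma L_rt^2\le t^2/8\le A_{t-1}$, the drift in (6) is at most $\gamma t^2(19\rho^2+6\sigma^2/M)$. For $t=1$, we have $\mathbf x_1=\mathbf 0$ and $\mathbf 0\in\partial f(\mathbf w^\star)$, so
$$\mathbb E\|\mathbf g_1\|^2\le L^2(R+r)^{2\nu}+\sigma^2/M\le4T\rho^2+\sigma^2/M.$$
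Summing the drifts and using $\sum_{t\le T}t^2\le TA_T$, we obtain
$$\mathbb E\Phi_t\le\frac{R^2}{2\gamma}+\gamma TA_T\Big(23\rho^2+\frac{6\sigma^2}M\Big),\quad t\le T.\tag{13}$$
Together with (5), this yields
$$\mathbb Ef(\mathbf x_T)-f^\star\le\frac{R^2}{\gamma T^2}+\gamma T\Big(23\rho^2+\frac{6\sigma^2}M\Big)+\rho r.$$
The first term is at most $96\rho r+\sigma R/\sqrt{MT}$. The second is at most $\rho r+6\sigma R/\sqrt{MT}$, because $R^2/T\le r^2$. Since $\rho r=Lr^{1+\nu}$, (11) follows. □

The next proposition shows that the transmitted coordinates need only logarithmic precision.

**Proposition 1.** *In Theorem 1, suppose that A4 also holds and that $k_t=k$ with $p=k/n\ge1/T$. Then each transmitted coordinate has a self-delimiting encoding of expected length*
$$b=O\Big(\log(2T)+\log\frac{G+\sigma}{LR^\nu}\Big).$$

*Proof.* The right-hand side of (13) is $O(R^2/\gamma)$, and the first term of $\Phi_t$ is at least $-T^2\rho r\ge-R^2/\gamma$. Hence $\mathbf v_t$, $\gamma\mathbf e_t$, and $\gamma t\mathbf g_t=\mathbf v_{t-1}-\mathbf v_t$ have second moments $O(R^2)$. It follows that $\gamma^2\mathbb E\|\boldsymbol\zeta_t\|^2=O(R^2T)$. By (7) and (3), $\mathbb E\|\mathbf w_t\|=O(R\sqrt T)$, so $\mathbb E\|\mathbf g_{m,t}\|=O((G+\sigma)\sqrt T)$.

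In one iteration, $\|\mathbf e_{m,t}\|$ grows by at most $t\|\mathbf g_{m,t-1}\|+t\|\mathbf g_{m,t}\|+\rho$. Since $\rho\ge LR^\nu/\sqrt T$, we get $\mathbb E\|\mathbf u_{m,t}\|/\rho=O(T^3(G+\sigma)/(LR^\nu))$. Each transmitted integer $z$ satisfies $\mathbb E|z|\le1+\mathbb E\|\mathbf u_{m,t}\|/(\sqrt n\lambda)$, and $\sqrt n\lambda=\rho$. A prefix code of length $O(\log(2+|z|))$ and Jensen's inequality complete the proof. □

### 5.4 Choice of Sparsification Levels

**Corollary 1.** *Under A1–A3, let*
$$T\ge\max\Big\{(196J)^2,\frac{196\sigma^2R^2}{M\delta^2}\Big\},\qquad k_t=\Big\lceil\frac{196\,nJ}T\Big\rceil.\tag{14}$$
*Then $\mathbb Ef(\mathbf x_T)-f^\star\le\delta$, and each device sends at most $196\,nJ+T$ coordinates.*

*Proof.* Each of the two terms in (11) is at most $\delta/2$. □

When the channel is occasionally very fast, condition (4) allows a further saving.

**Corollary 2.** *Assume A1–A3. Let the sums $d_t=\sum_md_{m,t}$ be i.i.d. and independent of $\mathcal F_{t-1}$, with a continuous law, mean $\bar d$, and $q$-quantile $d^{(q)}$. For $q\in[1/T,1]$, set $k_t=n$ if $d_t\le d^{(q)}$, and $k_t=\lceil n/(qT)\rceil$ otherwise. Then (11) holds with $p=1/\sqrt T$, and*
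$$\mathbb E\sum_{t=1}^Td_tk_t\le n\big(qTd^{(q)}+\bar d/q\big)+T\bar d.$$
*If $d^{(q)}=O(q^{1/\alpha})$ and $n\ge T$, a suitable $q$ makes this delay $O(nT^{\alpha/(2\alpha+1)})$.*

*Proof.* We have $\mathbb Ep_t\ge q$ and $\mathbb E[1/p_t]\le qT$, which gives (4). The delay bound follows by separating the two cases of the rule. For the last claim, take $q=T^{-\alpha/(2\alpha+1)}$. □

## 6 Theoretical Performance Analysis

We now compare SmoothSparse with all general protocols. In the hard instance, two parties hold independent random unitary matrices $U$ and $V$, and a good model yields an approximate fixed point of $VU$. We exhibit a potential that is nearly a martingale along any protocol, but that would become large if such a point were found with few bits.

We use the following consequence of the logarithmic Sobolev inequality on the unitary group [15]. There is a universal $C_0$ such that, for a Haar-distributed $N\times N$ unitary matrix $U$ and every real function $\phi$ that is 1-Lipschitz in $\|\cdot\|_F$,
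$$\mathbb E\exp\big(s(\phi(U)-\mathbb E\phi(U))\big)\le\exp(C_0s^2/N),\quad\forall s\in\mathbb R.\tag{15}$$

### 6.1 Lower Bound on the Resolvent Potential

Fix $0<\tau<1/4$ and let $\theta=1-4\tau$. For a complex matrix $K$ with $\|K\|\le1$, define
$$\Gamma(K)\triangleq\operatorname{Re}\operatorname{tr}\big[(I-\theta K)^{-1}-I\big].$$
The resolvent in this definition has norm at most $1/(4\tau)$.

**Lemma 3.** *We have $\Gamma(K)\ge-4\|K\|_*-1$. If some unit vector $\mathbf y$ satisfies $\|\mathbf y-K\mathbf y\|\le2\tau$, then*
$$\Gamma(K)\ge\frac1{8\tau}-4\|K\|_*-1.$$

*Proof.* Let $S=(I-\theta K)^{-1}$, and let $\mathbf y$ be any unit vector. Let $\mathcal L$ be spanned by the right singular vectors of $K$ with singular value at most $1/2$. The space $\mathcal L'=(I-\theta K)\mathcal L$ has codimension at most $2\|K\|_*$, and $\|S\mathbf z\|\le2\|\mathbf z\|$ for $\mathbf z\in\mathcal L'$.

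Let $\Pi$ be the orthogonal projection onto the span of $\mathcal L'^\perp$ and $\mathbf y$. Since $S-I=\theta KS$,
$$|\operatorname{tr}[(S-I)(I-\Pi)]|\le2\|K\|_*.$$
Writing $\mathbf z=(I-\theta K)\mathbf z'$ shows that $\operatorname{Re}\langle\mathbf z,S\mathbf z\rangle\ge0$ for all $\mathbf z$. Taking an orthonormal basis of the range of $\Pi$ that contains $\mathbf y$, we obtain
$$\operatorname{Re}\operatorname{tr}[(S-I)\Pi]\ge\operatorname{Re}\langle\mathbf y,S\mathbf y\rangle-2\|K\|_*-1.$$
This proves the first claim. For the second, use $\mathbf y=4\tau S\mathbf y+\theta S(\mathbf y-K\mathbf y)$. The last term has norm at most $1/2$, so $\operatorname{Re}\langle\mathbf y,S\mathbf y\rangle\ge1/(8\tau)$. □

### 6.2 Communication Bound for Approximate Fixed Points

**Proposition 2.** *There is a universal $c_0>0$ with the following property. Let $\tau\le c_0$ and $N\ge\tau^{-15}$. Alice and Bob hold independent Haar-distributed $N\times N$ unitary matrices $U$ and $V$. If a protocol uses at most $B\le c_0N/\tau$ bits, then its public output $(\mathbf x,\mathbf y)$ satisfies*
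$$\mathbf y\ne\mathbf 0,\qquad\|\mathbf x-U\mathbf y\|\le\tau\|\mathbf y\|,\qquad\|\mathbf y-V\mathbf x\|\le\tau\|\mathbf y\|\tag{16}$$
*with probability at most $1/4$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. We append two bits in which the parties report whether their inequalities in (16) hold.

The inputs that reach a node of a protocol form a product set. Hence $U$ and $V$ are independent at every node, and a bit from one party leaves the law of the other's matrix unchanged. Let $\bar U$ and $\bar V$ be the conditional means at the current node. They are martingales that start at zero and have operator norm at most one.

*Step 1: Extra bits.* Let $\mu=\tau^7$. Call Alice *settled* at a node if
$$\mathbb E\big[|\langle\mathbf q,(U-\bar U)\mathbf q'\rangle|^2\,\big|\,\text{node}\big]\le\mu\quad\text{for all unit vectors }\mathbf q,\mathbf q'.\tag{17}$$
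Define this for Bob in the same way. Both are settled at the root, where the variance is $1/N$.

After each of her original bits, Alice repeats the following until she is settled. She takes a pair that violates (17), selected by a public rule. After multiplying $\mathbf q$ by the imaginary unit if necessary, $\xi=\operatorname{Re}\langle\mathbf q,(U-\bar U)\mathbf q'\rangle$ has conditional variance above $\mu/2$. She announces whether $\xi>0$. Since $|\xi|\le2$, this bit changes $\bar U$ by at least $\mathbb E|\xi|\ge\mu/4$ in expected Frobenius norm.

Bob does likewise. We abort when $N$ extra bits have been sent in total. An original bit together with the extra bits that follow it is called a *turn*. There are at most $B+2$ turns, and both parties are settled at the start of each.

*Step 2: Size of the means.* Suppose that $U$ is conditioned on a set of Haar measure $\pi$. Apply (15) to the linear functional in the direction $\bar U$. Jensen's inequality gives $\pi e^{s\|\bar U\|_F}\le e^{C_0s^2/N}$, and optimizing over $s$ yields
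$$\|\bar U\|_F^2\le4C_0\ln(1/\pi)/N.$$
The extended protocol has at most $2^{B+N+2}$ leaves. Those of probability below $2^{-(B+N+2)}e^{-N}$ have total probability at most $e^{-N}$.

Let $Z$ be the largest value of $\|\bar U\|_F^2$ or $\|\bar V\|_F^2$ along the run, and let $\beta=4C_0(B/N+3)+1$. Since $Z\le N$ always,
$$\Pr(Z>\beta)\le e^{-N},\qquad\mathbb EZ\le\beta\le\frac1{500\tau},\tag{18}$$
where the last inequality holds for small $c_0$.

By orthogonality of martingale increments, the expected sum of the squared Frobenius increments of $\bar U$ is at most $\beta$. This holds whether increments are taken per bit or per turn, and also for $\bar V$. The expected number of extra bits is therefore at most $32\beta/\mu^2$, so
$$\Pr(\text{abort})\le32\beta/(\mu^2N)\le1/8.\tag{19}$$

*Step 3: Interaction between the parties.* Let $\Delta$ denote the increment of $\bar U$ in a turn of Alice, and $\Delta'$ that of $\bar V$ in a turn of Bob. We claim that
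$$\mathbb E\sum_{\text{Alice's turns}}\|\bar V\Delta\bar V\|_F^2\le7\mu\beta^2.\tag{20}$$
Let $E=U-\bar U$ and $\Psi=\mathbb E[\|\bar VE\bar V\|_F^2\mid\text{node}]$. This quantity is nonnegative and starts at zero. In a turn of Alice, orthogonality shows that $\Psi$ decreases in expectation by exactly $\mathbb E\|\bar V\Delta\bar V\|_F^2$.

In a turn of Bob, $E$ is conditionally independent of $\Delta'$ and satisfies (17). Taking singular value decompositions of fixed matrices $X$ and $Y$ gives
$$\mathbb E\|XEY\|_F^2\le\mu\|X\|_F^2\|Y\|_F^2.\tag{21}$$
With $\bar V^+=\bar V+\Delta'$, the expected increase of $\Psi$ in this turn is
$$\begin{aligned}\mathbb E\|\bar V^+E\bar V^+\|_F^2-\mathbb E\|\bar VE\bar V\|_F^2&\overset{(a)}=\mathbb E\|\Delta'E\bar V^++\bar VE\Delta'\|_F^2+2\operatorname{Re}\mathbb E\langle\bar VE\bar V,\Delta'E\Delta'\rangle\\&\overset{(b)}\le6\mu\,\mathbb E\big[Z\|\Delta'\|_F^2\big],\end{aligned}$$
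where (a) holds because the terms linear in $\Delta'$ have mean zero, and (b) uses (21) with the triangle and Cauchy–Schwarz inequalities.

By (18), these increases sum to at most $6\mu(\beta^2+4N^2(B+2)e^{-N})$. This is at most $7\mu\beta^2$, since $B\le N^2$ and $N$ is large. The total decrease cannot exceed the total increase, which proves (20). The same bound holds with the parties exchanged.

*Step 4: Drift of the potential.* Consider $\Gamma(\bar V\bar U)$, which starts at zero. Let $S$ and $S^+$ be the resolvents before and after a turn of Alice. Then
$$S^+-S=\theta S\bar V\Delta S+\theta^2S\bar V\Delta S^+\bar V\Delta S.$$
The first term has conditional mean zero. In the second, $S^+\bar V=\bar V(I-\theta(\bar U+\Delta)\bar V)^{-1}$, so its trace has modulus at most
$$(4\tau)^{-3}\|\bar V\Delta\bar V\|_F\|\Delta\|_F.$$
Bob's turns are handled in the same way, because $\Gamma(\bar V\bar U)=\Gamma(\bar U\bar V)$. By Cauchy–Schwarz, (18), and (20), the final value satisfies
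$$\mathbb E\,\Gamma(\bar V\bar U)\le2(4\tau)^{-3}\sqrt{7\mu\beta^3}\le\frac1{1000\tau}.\tag{22}$$

*Step 5: Conclusion.* At a successful leaf that was not aborted, (16) holds for every input reaching that leaf. Normalize $\|\mathbf y\|=1$ and average over these inputs. This gives $\|\mathbf x-\bar U\mathbf y\|\le\tau$ and $\|\mathbf y-\bar V\mathbf x\|\le\tau$, so $\|\mathbf y-\bar V\bar U\mathbf y\|\le2\tau$.

At every leaf, $\|\bar V\bar U\|_*\le\|\bar V\|_F\|\bar U\|_F\le Z$. Lemma 3, (18), and (22) now imply, for $c_0\le1/500$,
$$\Pr(\text{success without abort})\le8\tau\Big(4\beta+1+\frac1{1000\tau}\Big)\le\frac18.$$
Adding (19) completes the proof. □

### 6.3 Communication Bound for Convex Learning

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds for all $\nu\in[0,1]$, $M\ge2$, $J\ge C$, and $n\ge CJ^{15}$. Suppose that the output $\hat{\mathbf w}$ of a general protocol satisfies $\mathbb Ef(\hat{\mathbf w})-f^\star\le\delta$ on every instance satisfying A1, A2, and A4. Then the protocol sends at least $cnJ$ bits in expectation on some such instance.*

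*Proof.* Let $N=\lfloor n/4\rfloor$. Identify $\mathbf w$ with $(\mathbf x,\mathbf y)\in\mathbb C^N\times\mathbb C^N$, ignoring any remaining coordinates. Fix a unit vector $\mathbf a\in\mathbb C^N$. Let $H=\lfloor J/17280\rfloor$ and $\eta=H^{-1/2}$. For independent Haar matrices $U$ and $V$, define
$$\ell_0=\eta\,(1-\operatorname{Re}\langle\mathbf a,\mathbf y\rangle)_+,\qquad\ell_1=\|\mathbf x-U\mathbf y\|,\qquad\ell_2=(\|\mathbf y-V\mathbf x\|-30\eta)_+.$$
With $\psi(s)=s^{1+\nu}/(1+\nu)$, give the loss $\psi(\ell_0)+\psi(\ell_1)$ to $\lfloor M/2\rfloor$ devices and the loss $\psi(\ell_2)$ to the others. Alice can simulate the first group and Bob the second.

*Regularity.* Each $\ell_i$ is the distance from $W\mathbf w$ to a closed convex set, for a linear map $W$ with $\|W\|\le\sqrt2$. For $\ell_0$ we have $\|W\|\le1$. The residual of projection onto a convex set is nonexpansive. For $\nu>0$, the map $\mathbf z\mapsto\|\mathbf z\|^{\nu-1}\mathbf z$ is $\nu$-Hölder with constant at most 2. Thus the local losses are convex and satisfy A2 with constant 6. For $\nu=0$, the same follows from their Lipschitz constants.

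*A typical event.* The matrix $O=VU$ is Haar distributed. Let $l=\lfloor H/1240^2\rfloor$, which is positive for large $C$, and define
$$\mathbf y^\circ=2\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)O^j\mathbf a,\qquad\bar{\mathbf a}=\frac1l\sum_{j=0}^{l-1}O^j\mathbf a,\qquad\mathbf z=\sum_{j=0}^{l-1}\frac{l-1-j}l\,O^j\mathbf a.$$
The law of $O$ is invariant under multiplication by a phase, so $\mathbb EO^j=0$ for $j\neq0$. Hence $\mathbb E\|\sum_j\alpha_jO^j\mathbf a\|^2=\sum_j|\alpha_j|^2$. By Markov's inequality, each of the bounds
$$\|\mathbf y^\circ\|\le20\sqrt H,\quad\|\mathbf y^\circ-O\mathbf y^\circ\|\le30\eta,\quad\|\bar{\mathbf a}\|\le10/\sqrt l,\quad\|\mathbf z\|\le10\sqrt l$$
fails with probability at most $0.01$. Also, $\operatorname{Re}\langle\mathbf a,\mathbf y^\circ\rangle$ has mean 2 and is $2H^2$-Lipschitz in $O$. By (15), it is at least 1 with probability at least $0.99$.

Let $\mathcal E$ be the event that all five bounds hold, so $\Pr(\mathcal E)\ge0.95$. On $\mathcal E$, every local loss vanishes at $(U\mathbf y^\circ,\mathbf y^\circ)$, and this point has norm at most $30\sqrt H$.

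*Good models are approximate fixed points.* Suppose that $\mathcal E$ holds and $f(\mathbf w)\le\eta^{1+\nu}/24$. Each group contains at least a third of the devices, so every $\ell_i\le\eta/2$. Therefore,
$$\operatorname{Re}\langle\mathbf a,\mathbf y\rangle\ge\tfrac12,\qquad\|\mathbf y-O\mathbf y\|\le\|\mathbf x-U\mathbf y\|+\|\mathbf y-V\mathbf x\|\le31\eta.$$
The identity $\mathbf a=\bar{\mathbf a}+(I-O)\mathbf z$ gives
$$\frac12\le\frac{10\|\mathbf y\|}{\sqrt l}+310\sqrt l\,\eta\le\frac{10\|\mathbf y\|}{\sqrt l}+\frac14.$$
Thus $\|\mathbf y\|\ge\sqrt l/40$, and (16) holds with $\tau=1240/\sqrt{lH}=\Theta(1/J)$. For large $C$, we have $\tau\le c_0$ and $N\ge\tau^{-15}$.

*Scaling.* Rescale the argument and the values so that the radius $30\sqrt H$ becomes $R$ and the Hölder constant 6 becomes $L$. On $\mathcal E$, the instance satisfies A1 and A2. It also satisfies A4, because the local losses have a common minimizer of norm at most $R$. The threshold $\eta^{1+\nu}/24$ becomes
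$$\frac{LR^{1+\nu}}{144(30H)^{1+\nu}}\ge4\delta.$$
Suppose that the protocol sends at most $\bar B$ bits in expectation on every admissible instance. Run it on the random instance, and stop it if it would exceed $4\bar B$ bits. On $\mathcal E$, Markov's inequality shows that it finishes with error at most $4\delta$ with probability at least $1/2$. Hence (16) holds with probability at least $0.95/2>1/4$. Proposition 2 gives $4\bar B>c_0N/\tau$, so $\bar B\ge cnJ$. □

### 6.4 Lower Bound for Dense Transmission

A broadcast protocol could also save communication by sending whole vectors rarely. The next proposition limits this approach. It adapts Nemirovski's construction for parallel optimization [17].

**Proposition 3.** *Let $\nu=0$. Consider a broadcast protocol with $T$ iterations that uses the uplink in at most $Q$ of them, where $1\le Q\le T$. These iterations may be chosen adaptively, and the messages may have any length. If $n\ge CQ^3\log(2T)$, then on some instance satisfying A1–A4, with identical losses and exact subgradients, the error is at least $LR/(8\sqrt{Q+2})$ with probability at least $1/2$.*

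*Proof.* By scaling, take $L=4$ and $R=1$. Let $K=Q+2$ and $\kappa=1/(8K^{3/2})$. Draw independent uniform unit vectors $\mathbf a_1,\dots,\mathbf a_K$, and define the 2-Lipschitz convex function
$$f(\mathbf w)=\max\Big\{-\frac1{2\sqrt K},\ \max_{i\le K}\big[\langle\mathbf a_i,\mathbf w\rangle+(K-i)\kappa(1+\|\mathbf w\|)\big]\Big\}.$$
The devices observe the subgradient of least norm. If
$$|\langle\mathbf a_i,\mathbf w\rangle|\le\kappa\|\mathbf w\|/2\quad\text{for all }i\ge j,\tag{23}$$
then the pieces $i>j$ are inactive near $\mathbf w$. If also $j<K$, then $f(\mathbf w)>0$.

Let phase $j$ be the period between uploads $j-1$ and $j$. Consider the run in which phase $j$ is answered with the pieces $i>j$ removed. At the start of phase $j$, list the points that the server would broadcast or output if the uplink stayed silent. This list has at most $T+1$ points and is independent of $\mathbf a_j,\dots,\mathbf a_K$.

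By concentration on the sphere, except with probability $2K^2(T+2)e^{-n\kappa^2/8}\le1/2$, every list satisfies its condition (23) and $|\langle\mathbf a_i,\mathbf a_{i'}\rangle|\le\kappa/2$ for all $i\ne i'$. In that case, the run coincides with the true run. Its output belongs to a phase $j\le Q+1<K$ and therefore has positive loss. The unit vector in the direction $-\sum_i\mathbf a_i$ attains the minimum $-1/(2\sqrt K)$. Averaging over the vectors $\mathbf a_i$ gives the required instance. □

### 6.5 Optimality of SmoothSparse

**Corollary 3.** *Suppose that sending one bit always takes between $d_{\min}$ and $d_{\max}$. Let $M\ge2$ and $J\ge C$, let $T$ satisfy (14), and let $n\ge\max\{CJ^{15},T\}$. Let $\mathcal D^\star$ be the least worst-case expected delay of a protocol with expected error at most $\delta$ under A1–A4. Then, with $b$ as in Proposition 1,*
$$c\,d_{\min}\,nJ\le\mathcal D^\star\le C\,d_{\max}\,Mb\,nJ.$$
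*The lower bound holds for general protocols. The upper bound is attained by SmoothSparse in $T$ iterations.*

*Proof.* Theorem 2 gives the lower bound. Corollary 1 and Proposition 1 give the upper bound. □

**Remark 1.** For $\nu=0$, the smallest $T$ allowed by (14) has the optimal order among broadcast protocols in high dimension, even without compression. The term $J^2$ is necessary by Proposition 3 with $Q=T$, and the noise term is the classical sample bound [18]. For fixed $\nu>0$ and $\sigma>0$, the noise term dominates as $\delta\to0$, so $T$ again has the optimal order. We do not claim an optimal iteration count for $\nu>0$ without noise.

**Remark 2.** For fixed $M\ge2$ and large $n$, the worst-case value of sparsification depends on smoothness. For $\nu=1$, accelerated gradient descent uploads $O(J)$ whole vectors, and Theorem 2 shows that compression can save at most a factor of the order of their word length. For $\nu=0$, broadcast protocols that upload whole vectors need $\Omega(nJ^2)$ coordinates by Proposition 3, whereas SmoothSparse needs $O(nJ)$.

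## 7 Conclusion

For a fixed number $M\ge2$ of devices and sufficiently high dimension, learning a convex model with Hölder subgradients takes $n(LR^{1+\nu}/\delta)^{1/(1+\nu)}$ bits, up to a logarithmic factor. The lower bound allows arbitrary local computation. The upper bound uses one stochastic gradient per device and iteration, and for Lipschitz losses it keeps the optimal uncompressed rate while sending a fraction $1/\sqrt T$ of the coordinates. Three questions remain open here: the optimal dependence on $M$, the smallest dimension in which the lower bound holds, and whether Corollary 2 is optimal when the delays can approach zero.

## References

[1] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi. 2021. Information-constrained optimization: Can adaptive processing of gradients help? In *Proc. NeurIPS*.

[2] Y. Arjevani and O. Shamir. 2015. Communication complexity of distributed convex learning and optimization. In *Proc. NeurIPS*.

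[3] A. Cutkosky. 2019. Anytime online-to-batch, optimism and acceleration. In *Proc. ICML*.

[4] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. 2012. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2.

[5] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. 2024. Improving the bit complexity of communication for distributed convex optimization. In *Proc. STOC*.

[6] U. Girish, M. Sinha, A. Tal, and K. Wu. 2023. Fourier growth of communication protocols for XOR functions. In *Proc. FOCS*.

[7] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan. 2023. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.

[8] M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut. 2024. Compression with exact error distribution for federated learning. In *Proc. AISTATS*.

[9] P. Hegde, G. de Veciana, and A. Mokhtari. 2023.  Network adaptive federated learning: Congestion and lossy compression. arXiv:2301.04430.

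[10] R. Islamov, Y. As, and I. Fatkhullin. 2025. Safe-EF: Error feedback for nonsmooth constrained optimization. In *Proc. ICML*.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. 2019. Error feedback fixes SignSGD and other gradient compression schemes. In *Proc. ICML*.

[12] J. H. Korhonen and D. Alistarh. 2021. Towards tight communication lower bounds for distributed optimisation. In *Proc. NeurIPS*.

[13] G. Lan, S. Lee, and Y. Zhou. 2020. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180.

[14] P. Mayekar and H. Tyagi. 2020. Limits on gradient compression for stochastic optimization. arXiv:2001.09032.

[15] E. Meckes and M. Meckes. 2013. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18.

[16] F. Moradi Kalarde, B. Liang, M. Dong, Y. A. Eldemerdash Ahmed, and H. T. Cheng. 2025. Adaptive sparsification for communication-efficient distributed learning. In *Proc. ACM MobiHoc*.

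[17] A. Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 4.

[18] A. Nemirovski and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[19] P. Raghavendra and N. Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

[20] A. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis. 2021. Rethinking gradient sparsification as total error minimization. In *Proc. NeurIPS*.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. 2018. Optimal algorithms for non-smooth distributed optimization in networks. In *Proc. NeurIPS*.

[22] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. 2018. Sparsified SGD with memory. In *Proc. NeurIPS*.

[23] J. N. Tsitsiklis and Z.-Q. Luo. 1987. Communication complexity of convex optimization. *J. Complexity* 3, 3.

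[24] S. S. Vempala, R. Wang, and D. P. Woodruff. 2020. The communication complexity of optimization. In *Proc. SODA*.

[25] S. Yang, D.-Y. Li, and L. Zhang. 2026. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276.

[26] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, and S.-C. Zhu. 2023. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.
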